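# Succinctness of Extended Bounded Response LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Bounded Response LTL with Past ($\mathsf{LTL_{EBR}{+}P}$) defines the same languages as the formulas $\mathsf G\alpha$ with $\alpha$ pure past, so its bounded future operators add no expressive power. We ask what it costs to remove them when $\alpha$ may use the bounded *since* operator with arbitrary constants. The size of a formula is the number of nodes of its syntax tree.

We first show that a formula of size $n$, with bounded *until* operators nested $k$ deep and time bounds at most $M\ge2$, has an equivalent $\mathsf G\alpha$ of size $O(n^2(2\lceil\log M\rceil)^k)$. The standard translation pays a factor of order $M$ per nesting level. We then prove that the exponent $k$ is optimal. For every fixed $k\ge1$, there are such formulas, past-free and of size $O((\log\log M)^k)$, for which every equivalent $\mathsf G\alpha$ has size $\Omega((\log M/\log\log M)^k)$. Letting $k$ grow gives formulas of length $n$, with constants in binary, that require size $n^{\Omega(\sqrt{\log n})}$. The lower bounds use a growing set of proposition letters. If subformulas may be shared, our translation is polynomial.

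## 1 Introduction

Linear Temporal Logic (LTL) [13] is a standard language for specifying reactive systems. Its *safety* properties are those whose violations show on a finite prefix. They have a simple normal form: each can be written as $\mathsf G\alpha$, where $\alpha$ speaks only about the past [3]. This form is convenient for monitoring and synthesis, because a past formula can be evaluated deterministically as the computation unfolds.

Requirements, however, are usually phrased with deadlines in the future. Cimatti, Geatti, Gigante, Montanari and Tonetta designed Extended Bounded Response LTL for such requirements [4]. Its version with past, $\mathsf{LTL_{EBR}{+}P}$, places three layers on top of the pure past formulas, one of which contains the bounded *until*. In [5], they proved that this logic is exactly as expressive as $\mathsf G\alpha$, and argued by example that it is the more natural language of the two. We ask whether this advantage can be measured. *How large must $\alpha$ be, if it may use time bounds as freely as the original formula?*

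Rewriting bounded future operators into past ones is called *pastification*. Maler, Ničković and Pnueli [9] do it with a dedicated operator, *precedes*, which is a bounded *until* seen from the end of its window. The translation in [4] keeps to the usual past operators, and unfolds a bounded *until* into one disjunct per point of its window. With time bounds up to $M$ and nesting depth $k$, this makes up to $(M+1)^k$ copies of a subformula.

Exponential succinctness gaps between past and future are known for logics without time bounds [1, 7, 10]. They are proved by comparing sizes of automata [1, 10], or by a proof system for fragments without binary temporal operators [7]. We know of no earlier superpolynomial lower bound for pastifying bounded operators into a logic with bounded *since*.

In this paper we determine the cost of nesting. A factor $O(\log M)$ per level suffices (Theorem 1). For every fixed number of levels, a factor $(\log M)^{1-o(1)}$ per level is also necessary (Theorem 2). The lower bound extends to slowly growing depth, and shows that no translation into $\mathsf G\alpha$ has polynomial size when constants are written in binary (Corollary 1). These statements concern syntax trees. With shared subformulas our translation is polynomial, so a method that only counts distinct subformulas cannot prove them. We count instead the distinct *delays* at which a past formula reads its input.

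Section 2 fixes the definitions. Section 3 gives the translation, Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Temporal operators

Let $\Sigma$ be a finite set of proposition letters. Formulas are evaluated at positions $i\ge0$ of state sequences $\sigma\in(2^\Sigma)^\omega$. Letters and Boolean connectives have their usual meaning. For natural numbers $a\le b$:

- $\mathsf X\beta$ holds at $i$ iff $\beta$ holds at $i+1$.
- $\beta\,\mathsf U^{[a,b]}\gamma$ holds at $i$ iff $\gamma$ holds at some $j\in[i+a,i+b]$ and $\beta$ holds throughout $[i,j)$.
- $\beta\,\mathsf S^{[a,b]}\gamma$ holds at $i$ iff $\gamma$ holds at some $j\ge0$ in $[i-b,i-a]$ and $\beta$ holds throughout $(j,i]$.
- $\beta\,\mathsf R\,\gamma$ holds at $i$ iff, for every $j\ge i$, either $\gamma$ holds at $j$ or $\beta$ holds somewhere in $[i,j)$.

For *until* and *since*, we call $j$ a *witness*. For *since* we also allow $b=\infty$, and we omit the interval $[0,\infty]$. We use the shortcuts
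$$\mathsf G\beta=\bot\,\mathsf R\,\beta,\quad \mathsf O^{[a,b]}\beta=\top\,\mathsf S^{[a,b]}\beta,\quad \mathsf H^{[a,b]}\beta=\neg\mathsf O^{[a,b]}\neg\beta,\quad \mathsf Y^a\beta=\mathsf O^{[a,a]}\beta,$$
and $\mathsf Y=\mathsf Y^1$. Two formulas are *equivalent*, written $\equiv$, if they agree at position $0$ of every state sequence.

### 2.2 Extended Bounded Response LTL

**Definition 1** (after [4, 5]). The formulas $\chi$ of $\mathsf{LTL_{EBR}{+}P}$ are given by:
$$
\begin{aligned}
\eta&::=\top\mid p\mid\neg\eta\mid\eta\lor\eta\mid\eta\,\mathsf S^{[a,b]}\eta&&\text{Pure Past Layer}\\
\psi&::=\eta\mid\neg\psi\mid\psi\lor\psi\mid\mathsf X\psi\mid\psi\,\mathsf U^{[a,b]}\psi&&\text{Bounded Future Layer}\\
\phi&::=\psi\mid\phi\land\phi\mid\mathsf X\phi\mid\mathsf G\phi\mid\psi\,\mathsf R\,\phi&&\text{Future Layer}\\
\chi&::=\phi\mid\chi\lor\chi\mid\chi\land\chi&&\text{Boolean Layer}
\end{aligned}
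$$
$\mathsf{LTL_{EBR}}$ is the fragment without past operators. In $\mathsf G\alpha$, the formula $\alpha$ ranges over the Pure Past Layer.

In [5] the bounded operators are abbreviations. We make both of them primitive, so that the future and the past have the same means of writing large constants.

The *size* $|\chi|$ is the number of nodes of the syntax tree of $\chi$, regardless of the constants. The *length* of $\chi$ also counts the bits of its constants and of the indices of its letters. Its *until depth* is the largest number of bounded *until* operators on a branch. Logarithms are in base 2.

## 3 From $\mathsf{LTL_{EBR}{+}P}$ to $\mathsf G\alpha$

An interval whose length is known up to a factor of two can be covered by two windows of a fixed length. This device is familiar from range-minimum queries [2].

**Lemma 1.** *If $1\le l\le u\le2l$, then $\beta\,\mathsf U^{[l,u]}\gamma$ holds at $i$ iff $\beta$ holds throughout $[i,i+l)$ and $\gamma\land\mathsf H^{[1,l]}\beta$ holds at some $j\in[i+l,i+u]$.*

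*Proof.* For every such $j$, we have $[i,j)=[i,i+l)\cup[j-l,j)$. ∎

As in [4, 9], the *temporal depth* $D(\psi)$ of a bounded future formula measures how far it looks ahead. It is $0$ on pure past formulas, and a Boolean connective takes the maximum over its arguments. Moreover, $D(\mathsf X\beta)=1+D(\beta)$ and $D(\beta\,\mathsf U^{[a,b]}\gamma)=b+\max\{D(\beta),D(\gamma)\}$.

**Lemma 2.** *Let $\psi$ be a formula of the Bounded Future Layer with until depth $k$ and until bounds at most $2^m$, where $m\ge1$. For every $d\ge D(\psi)$ there is a pure past formula $\Pi(\psi,d)$ of size $O(|\psi|(2m)^k)$ such that, for all $\sigma$ and $i\ge0$,*
$$\sigma,i\models\psi\iff\sigma,i+d\models\Pi(\psi,d).$$

*Proof.* Put $\Pi(\eta,d)=\mathsf Y^d\eta$ for maximal pure past subformulas $\eta$. Let $\Pi$ commute with the other Boolean connectives, and put $\Pi(\mathsf X\beta,d)=\Pi(\beta,d-1)$.

For $\psi=\beta\,\mathsf U^{[a,b]}\gamma$, let $\beta'=\Pi(\beta,d-b)$ and $\gamma'=\Pi(\gamma,d-b)$. Let $[l,u]$ range over the nonempty intersections of $[a,b]$ with $[2^{e-1},2^e]$, for $1\le e\le m$. Define
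$$\Pi(\psi,d)=\bigvee_{[l,u]}\Big(\mathsf H^{[b-l+1,\,b]}\beta'\ \land\ \mathsf O^{[b-u,\,b-l]}\big(\gamma'\land\mathsf H^{[1,l]}\beta'\big)\Big),$$
with the further disjunct $\mathsf Y^b\gamma'$ if $a=0$. For $0\le y\le b$, the values of $\beta,\gamma$ at $i+y$ are those of $\beta',\gamma'$ exactly $b-y$ steps before $i+d$. Correctness therefore follows from Lemma 1.

The last clause makes at most $2m$ copies of each argument and adds $O(m)$ nodes. The size bound follows by induction. ∎

**Theorem 1.** *Let $\chi\in\mathsf{LTL_{EBR}{+}P}$ have size $n$, until depth $k$, and until bounds at most $2^m$, where $m\ge1$. Then $\chi$ is equivalent to a formula $\mathsf G\alpha$ of size $O(n^2(2m)^k)$, which has $O(n^2+nm)$ distinct subformulas.*

*Proof.* We flatten the Future Layer as in [4]. Write $\mathsf G\phi$ as $\bot\,\mathsf R\,\phi$, push $\mathsf X$ down to the Bounded Future Layer, and distribute $\mathsf R$ over conjunctions in its right argument. Then $\chi$ becomes a positive Boolean combination of at most $n$ chains
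$$\psi_1\,\mathsf R\,(\psi_2\,\mathsf R\,(\cdots\mathsf R\,\psi_r)),\qquad r\ge1.$$
Choose $d$ at least as large as all the temporal depths, and put $\psi'_l=\Pi(\psi_l,d)$. The operators $\mathsf X$ that were pushed down contribute nothing to the size of $\psi'_l$.

A chain with $r=1$ is equivalent to $\mathsf G((\mathsf Y^d\top\land\neg\mathsf Y^{d+1}\top)\to\psi'_1)$. A chain with $r\ge2$ holds iff, for every position $j$ where $\psi_r$ fails, there are $j_1\le\dots\le j_{r-1}<j$ with $\psi_l$ true at $j_l$. This follows by induction on $r$, considering the first such $j$. The chain is thus equivalent to
$$\mathsf G\Big(\mathsf Y^d\top\to\psi'_r\lor\mathsf{YO}\big(\psi'_{r-1}\land\mathsf O(\cdots\mathsf O(\psi'_1\land\mathsf Y^d\top))\big)\Big).$$

Finally, a positive Boolean combination $B(\mathsf G\alpha_1,\mathsf G\alpha_2,\dots)$ is equivalent to $\mathsf G\,B(\mathsf H\alpha_1,\mathsf H\alpha_2,\dots)$. Indeed, the value of $\mathsf H\alpha_l$ never increases, and it eventually equals the initial value of $\mathsf G\alpha_l$.

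Each chain contributes $O(n(2m)^k)$ nodes. Each node of $\chi$ is pastified with a single value of the second argument of $\Pi$, so pastification creates $O(nm)$ distinct subformulas. The chains add $O(n^2)$. ∎

## 4 $\mathsf{LTL_{EBR}{+}P}$ is superpolynomially more succinct than $\mathsf G\alpha$

### 4.1 The general idea

A bounded *since* can be evaluated with two registers, provided that its right argument arrives with a fixed delay. If all delays are moved to the leaves, $\alpha$ becomes a machine with little memory and at most $|\alpha|$ reading heads. Multi-head monitors were studied by Raszyk et al. [14], with heads that advance independently. Our heads stay at fixed distances from each other, and this is the weakness we exploit.

Consider a long table followed by a key that selects one of its entries, as in the index problem of one-way communication [8]. The machine needs one head to reach the key before another reads the table. If many such pairs follow one another, the two heads cannot be too far apart either, since the keys in transit would not fit in memory. So each order of magnitude of the distance between table and key needs its own pair of heads. One future formula handles all distances up to $M$.

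We nest this problem $k$ times, making table entries and key bits instances of the same problem at a smaller scale. Each choice of $k$ scales then requires a particular pattern of heads, and $s$ heads can serve at most $s$ choices. We place the input at scales that are not served.

### 4.2 The witness formulas

Fix integers $k\ge1$, $h$ and $M$, and a power of two $s\ge8$. Put $\Lambda=s^{2\cdot13^k}$ and assume
$$\log\Lambda\le s<\binom hk,\qquad M\ge\Lambda^{2h}.\tag{1}$$
The parameters will be chosen in Theorem 2. For $0\le i\le k$ let $x_i=s^{13^{k-i}}$, so that $x_k=s$ and $x_{i-1}=x_i^{13}$. For $i\ge1$ let
$$W_i=x_i^{10},\qquad w_i=\log W_i,\qquad\rho_i=x_i^6.$$

**Definition 2.** An *instance of rank $0$* is one *cell* containing a bit, which is its *value*. An *instance of rank $i\ge1$* is a sequence of $\rho_i$ *rounds*, each consisting of a table followed by a key.

- The *table* is a sequence of $W_i$ instances of rank $i-1$, its *entries*, addressed by the strings in $\{0,1\}^{w_i}$.
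- The *key* is a sequence of $w_i$ instances of rank $i-1$, whose values spell an address.

The value of a round is the value of the entry addressed by its key. The value of the instance is the disjunction of the values of its rounds.

An instance of rank $k$ has $N\le\prod_{i=1}^kx_i^{17}\le s^{1.5\cdot13^k}$ cells. Hence
$$3s^3N\le\Lambda.\tag{2}$$

A *layout* assigns increasing positions to the cells. Given a layout, we encode an instance of rank $k$ as a state sequence. All letters are false at positions without a cell. At a cell, $p$ gives its bit, and for each $1\le i\le k$ the following letters describe its place in the enclosing instance of rank $i$:

- $\mathit{tab}_i$: the cell lies in a table;
- $\mathit{adr}_{i,l}$: it lies in an entry whose address has $l$-th bit $1$;
- $\mathit{key}_{i,l}$: it lies in the $l$-th instance of a key;
- $\mathit{end}_i$: it is the last cell of a round.

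Once the layout is fixed, only $p$ depends on the contents of the cells. Define $\xi_0=p$,
$$\xi_i=\mathit{tab}_i\land\xi_{i-1}\land\bigwedge_{l=1}^{w_i}\Big(\mathit{adr}_{i,l}\leftrightarrow\big(\neg\mathit{end}_i\ \mathsf U^{[0,M]}\,(\mathit{key}_{i,l}\land\xi_{i-1})\big)\Big),$$
and $\Phi=\mathsf G\neg\xi_k$. The formula $\Phi$ belongs to $\mathsf{LTL_{EBR}}$ and has until depth $k$. Since $|\xi_i|=O(w_i|\xi_{i-1}|)$,
$$|\Phi|\le2^{O(k^2)}(\log s)^k.\tag{3}$$

**Lemma 3.** *For every layout within $[0,M]$, the encoding of an instance of rank $k$ satisfies $\Phi$ iff the instance has value $0$.*

*Proof.* Each $\xi_i$ implies $p$, so it holds only at cells. We show by induction that a subinstance of rank $i$ has value $1$ iff $\xi_i$ holds at one of its cells. This is clear for $i=0$.

For $i\ge1$, evaluate the $l$-th *until* of $\xi_i$ at a cell of a table. It inspects the rest of the current round, so it holds iff the $l$-th instance of that round's key has value $1$. Thus $\xi_i$ holds exactly at those cells of addressed entries where $\xi_{i-1}$ holds. ∎

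### 4.3 Past formulas as scans

**Definition 3.** Let some cells have fixed positions, and let $C\subseteq\mathbb N$ be a finite set of *delays*. A *$C$-scan* of these cells is a deterministic machine with at most $2^{s^3}$ states and a fixed initial state. At time $t=0,1,\dots$ it computes its next state from $t$, its current state, and the contents of the cells, if any, at positions $t-d$ for $d\in C$. Its *answer* is its state after the last reading of a cell.

**Lemma 4.** *For every pure past $\alpha$ with $|\alpha|\le s$, there is a set $\mathcal D$ of at most $s$ delays with the following property. For every layout of the instances of rank $k$, the truth of $\mathsf G\alpha$ on their encodings is determined by the answer of a $\mathcal D$-scan.*

*Proof.* Give the root of $\alpha$ delay $0$. A child inherits the delay of its parent, except that the right child of $\mathsf S^{[a,b]}$ receives that delay plus $a$. Let $\mathcal D$ be the set of delays of the leaves. At time $t$, the machine evaluates each node of delay $d\le t$ at position $t-d$, bottom-up.

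When $\beta\,\mathsf S^{[a,b]}\gamma$ is evaluated at $i$, its children are evaluated at $i$ and $i-a$. One register holds the last position $f\le i$ at which $\beta$ failed. Another holds the last position $g\le i-a$ at which $\gamma$ held. The node is true iff $g$ is defined, $g\ge i-b$, and $f$ is undefined or at most $g$. One further bit records whether the root has ever failed. After the last reading of a cell, the state determines the rest of the run, and hence the truth of $\mathsf G\alpha$.

It remains to count states without reference to the constants. Call $i$ a *breakpoint* of a subformula if $i=0$ or if, for some contents of the cells, its values at $i-1$ and $i$ differ. A leaf has at most $2N+1$ breakpoints, and Boolean connectives create no new ones. Let $K_\beta,K_\gamma$ be the sets of breakpoints of the children of $\beta\,\mathsf S^{[a,b]}\gamma$. There are two cases.

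1. *The node is false at $i-1$ and true at $i$.* Its witness at $i$ must be $j=i-a$, and $j-1$ is not a witness at $i-1$. So either $j\in K_\gamma$, or $j<i$ and $\beta$ fails at $j$, in which case $j+1\in K_\beta$.
2. *The node is true at $i-1$, with witness $j$, and false at $i$.* If $\beta$ holds at $i$, then $j=i-1-b$ and $j+1\in K_\gamma$. If $\beta$ fails at $i$, then either $i\in K_\beta$, or $j=i-1$, $a=0$ and $i\in K_\gamma$.

The breakpoints of the node therefore lie in
$$K_\beta\cup(K_\beta+a-1)\cup(K_\gamma+a)\cup(K_\gamma+b),$$
where the last set is omitted if $b=\infty$. By induction, a subformula of size $n$ has at most $2^n(N+1)$ breakpoints.

At a given time, a register is undefined, holds the current position of its child, or holds the position just before a breakpoint of that child. It thus has at most $2^s(N+1)\le2^{2s}$ possible values, by (1) and (2). There are fewer than $s$ registers, so at most $2^{2s^2}\le2^{s^3}$ states are reachable at each time. We rename the states separately at each time, and define unused transitions arbitrarily. ∎

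### 4.4 The choice of the layout

Fix a nonempty set $\mathcal D$ of at most $s$ delays. For $j\ge0$, sort $\mathcal D$ and cut it at every gap of at least $\Lambda^j$. The pieces are the *$j$-clusters*. We regard the level $j$ as part of a cluster. The $0$-clusters are singletons, and each $j$-cluster with $j\ge1$ is a union of $(j-1)$-clusters, its *children*.

The next lemma finds scales that $\mathcal D$ does not serve. Its counting argument follows Pajor's proof of the Sauer–Shelah lemma [12]. A similar recursion bounds the size of universal trees [6].

**Lemma 5.** *There are even numbers $0=j_0<j_1<\dots<j_k\le2h$, and a classification of the clusters at these levels as* strong *or* weak, *such that:*

1. *every $j_0$-cluster is strong;*
2. *every $j_k$-cluster is weak;*
3. *for $i\ge1$, at most one child of a weak $j_i$-cluster contains a strong $j_{i-1}$-cluster.*

*Proof.* We associate with each $j$-cluster $C$ a family $\mathcal F(C)$ of subsets of $\{1,\dots,j\}$. For $j=0$, let $\mathcal F(C)=\{\emptyset\}$. For $j\ge1$, put $J$ in $\mathcal F(C)$ if $J$ belongs to the family of some child. Put $J\cup\{j\}$ in it as well if $J$ belongs to the families of at least two children.

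The size of $\mathcal F(C)$ is at most the sum of the sizes of the children's families. Hence $|\mathcal F(C)|\le|C|$, and the families of all $2h$-clusters together contain at most $s$ sets. By (1), some set $\{j_1<\dots<j_k\}\subseteq\{2,4,\dots,2h\}$ is in none of them. As families are inherited upwards, this set is in no family at a lower level either.

Call a $j_i$-cluster $C$ strong iff $\{j_1,\dots,j_i\}\in\mathcal F(C)$. Items 1 and 2 follow at once. If two children of a $j_i$-cluster contain strong $j_{i-1}$-clusters, both inherit $\{j_1,\dots,j_{i-1}\}$, and the cluster is strong. This proves item 3. ∎

Next we space the parts of an instance so that a scan handles one part at a time.

**Lemma 6.** *Take a sequence of at most $N$ groups of cells, each laid out within $[0,\Lambda^j)$. The groups can be shifted to disjoint intervals of $[0,\Lambda^{j+1})$, in the given order and without moving the first, so that the following holds for every union $C$ of $j$-clusters.*

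*Every $C$-scan of all the cells can be computed by a sequence of* visits, *one for each group and each $j$-cluster $C'\subseteq C$. A visit is a $C'$-scan of that group, chosen according to earlier answers. The order of the visits is fixed, and each cluster visits the groups from first to last.*

*Proof.* Let $\theta=\Lambda^j$. If a group is shifted by $o$, a $j$-cluster $C'$ reads it only during the time interval
$$[\,o+\min C',\ o+\max C'+\theta\,).$$
This interval has length at most $s\theta$. For one group, the intervals of different $j$-clusters are disjoint.

Shift the $u$-th group by $s\theta y_u$, for integers $0=y_1<y_2<\cdots$. Choose each $y_u$ as small as possible so that its time intervals avoid those of the earlier groups. An earlier group and a pair of clusters forbid at most two integers, so each group forbids at most $2s^2$. All $y_u$ are therefore less than $3s^2N$, and the groups fit in $[0,\Lambda^{j+1})$ by (2).

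The time intervals are now pairwise disjoint. During each of them the scan acts as a $C'$-scan of one group, started in the current state. Between them it reads no cell. ∎

We lay out the instances of rank $i$ within $[0,\Lambda^{j_i})$, by induction on $i$. The cell of rank $0$ has position $0$. For $i\ge1$, we proceed in two steps.

1. Lay out a table, and likewise a key, by Lemma 6 with $j=j_{i-1}$. Both fit in $[0,\Lambda^{j_i-1})$, since $j_{i-1}+2\le j_i$.
2. Lay out the sequence of $2\rho_i$ tables and keys by Lemma 6 with $j=j_i-1$.

By (1), the layout of rank $k$ lies within $[0,M]$. A *weak scan* of an instance of rank $i$ is a $C$-scan of it, where $C$ is a weak $j_i$-cluster.

### 4.5 The main proof

We show that weak scans reveal almost nothing about the value of a suitably random instance.

A *strategy* is a finite decision tree whose queries are functions of a random object. Its *history* is the list of its queries and their answers. Suppose that the object has a value uniformly distributed in $\{0,1\}$. The *bias* of a history $\pi$ is
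$$\mathrm{bias}(\pi)=\big|\Pr[\text{value }0\mid\pi]-\Pr[\text{value }1\mid\pi]\big|,$$
and the *advantage* of the strategy is the expected bias. The advantage equals $\Pr[\text{right}]-\Pr[\text{wrong}]$ for the best guess of the value from the history. It also equals the total variation distance between the laws of the history given value $0$ and given value $1$.

We need a direct product lemma of the kind proved for decision trees by Nisan, Rudich and Saks [11] and by Shaltiel [15]. The idea of using such a lemma to neutralize a short piece of advice also comes from [11].

**Lemma 7.** *Fix a finite random object and a finite, prefix-closed set of* legal *query sequences. Let $Z$ be a nonnegative function of histories such that $\mathbb E[Z]\le\zeta$ for every legal strategy. Consider a strategy on $n$ independent copies of the object that addresses each query to one copy, and asks a legal sequence of each copy. If $\pi_u$ is the part of its history concerning copy $u$, then*
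$$\mathbb E\prod_{u=1}^nZ(\pi_u)\le\zeta^n.$$

*Proof.* Let $V(\pi)$ be the largest expected final value of $Z$, given $\pi$, over all legal continuations of $\pi$ on one copy. Stopping is allowed, so $Z\le V$. On the empty history, $V\le\zeta$.

Given the joint history so far, the copies are independent, and copy $u$ is conditioned only on $\pi_u$. A query to copy $u$ changes only the factor $V(\pi_u)$ of $\prod_uV(\pi_u)$, and does not increase it in expectation. The expected final product is thus at most $\zeta^n$. ∎

We now define a distribution $\mu^i_v$ on the instances of rank $i$ and value $v$, and write $\mu^i=(\mu^i_0+\mu^i_1)/2$. For rank $0$ there is no choice. For $i\ge1$, let $\nu$ be the law of a round whose $W_i+w_i$ subinstances are drawn independently from $\mu^{i-1}$. Its value is uniform. Let $\nu_v$ be $\nu$ conditioned on value $v$.

- Under $\mu^i_0$, the rounds are drawn independently from $\nu_0$.
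- Under $\mu^i_1$, one uniformly chosen round is drawn from $\nu_1$ instead.

We prove the following statement by induction on $i$.

> $(\mathrm A_i)$ Every strategy that makes at most $x_i$ weak scans of an instance drawn from $\mu^i$ has advantage at most $1/x_i$.

Statement $(\mathrm A_0)$ holds because there are no weak scans of rank $0$. For the next two lemmas, fix $i\ge1$, assume $(\mathrm A_{i-1})$, and drop the index $i$ from $x,W,w,\rho$. Put $\delta=1/x_{i-1}=x^{-13}$.

We first consider a single round. Each query is addressed either to the table or to the key, and has at most $2^{s^3}$ possible answers. It is marked as one of two kinds.

- A *free* query is an arbitrary function of that table or key.
- A *limited* query is computed by a decision tree that makes at most $s$ weak scans of each instance of rank $i-1$ in that table or key.

A sequence is *legal* if it has at most $x^2$ queries to the table and at most $x^2$ to the key, and no free query to the table comes after a free query to the key.

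**Lemma 8.** *Every legal strategy on a round drawn from $\nu$ has advantage at most $3x^{-2}$.*

*Proof.* Let $\kappa$ be the address spelled by the key. Let $P$ be the history just before the first free query to the key, or the whole history if there is no such query. It has at most $2^{2x^2s^3}\le2^{x^6}$ possible values. Given $P$, the table and the key are independent.

For a value $\pi$ of $P$ and an address $z$, consider guessing the value of entry $z$ with at most $x^2$ limited queries, when the table has its law conditioned on $P=\pi$. Let $A(\pi,z)\in[0,1]$ be the best achievable $\Pr[\text{right}]-\Pr[\text{wrong}]$. All queries to the table after $P$ are limited. Conditioning on $P$ and on the entire key therefore shows that the advantage of our strategy is at most $\mathbb E\,A(P,\kappa)$.

*The address is almost independent of $P$.* Fix the table and all but one instance of the key. Then $P$ is computed by at most $x^2s\le x_{i-1}$ weak scans of the remaining instance. By $(\mathrm A_{i-1})$, changing one bit of $\kappa$ changes the law of $P$ by at most $\delta$ in total variation. So the law of $P$ given $\kappa=z$ is within $w\delta$ of its unconditional law. As $\kappa$ is uniform,
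$$\mathbb E\,A(P,\kappa)\le w\delta+\bar A,\qquad\text{where }\ \bar A=\frac1W\sum_z\mathbb E\,A(P,z).\tag{4}$$

*The history $P$ is of little help for a typical entry.* For each $\pi$, let $T_\pi$ run an optimal guessing strategy for $(\pi,z)$ for every $z$ in turn. We define these strategies on all tables, with the same query bounds. Then $T_\pi$ makes at most $Wx^2s\le x_{i-1}$ weak scans of each entry. Let $Y^\pi_z$ be $1$ if its guess for entry $z$ is right, and $-1$ otherwise. Thus $W\bar A=\mathbb E\sum_zY^P_z$.

Fix $\pi$ and $\lambda>0$, and run $T_\pi$ on an unconditioned table. Given its history, with parts $\pi_z$, the guesses are fixed and the entries are independent. The conditional expectation of $\exp(\lambda\sum_zY^\pi_z)$ is therefore at most
$$\prod_z\big(\cosh\lambda+\mathrm{bias}(\pi_z)\sinh\lambda\big).$$
Apply Lemma 7 to the entries, taking as legal the sequences of at most $x_{i-1}$ weak scans. By $(\mathrm A_{i-1})$,
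$$\mathbb E\exp\Big(\lambda\sum_zY^\pi_z\Big)\le(\cosh\lambda+\delta\sinh\lambda)^W\le\exp\big(W(\lambda^2/2+\delta\lambda)\big).$$
Now use Jensen's inequality, and bound the term for $\pi=P$ by the sum over all $\pi$:
$$\exp(\lambda W\bar A)\le\mathbb E\exp\Big(\lambda\sum_zY^P_z\Big)\le2^{x^6}\exp\big(W(\lambda^2/2+\delta\lambda)\big).$$
With $\lambda=x^{-2}$ and $W=x^{10}$, this gives $\bar A\le\frac32x^{-2}+\delta$. Since $(w+1)\delta\le x^{-2}$, the claim follows from (4). ∎

Two successive weak scans could learn a key and then look it up in its table. The next lemma shows that this helps on too few rounds to matter.

**Lemma 9.** *Statement $(\mathrm A_i)$ holds.*

*Proof.* Fix a strategy with at most $x$ weak scans, and let $Q$ be its history. It has at most $2^{xs^3}\le2^{x^4}$ possible values.

*Checking a history by legal queries.* A possible history $\tau$ specifies at most $x$ fixed scans, and $Q=\tau$ holds iff they all return the answers recorded in $\tau$. We construct a strategy $T_\tau$ that performs these scans, whatever they return, and asks a legal sequence of every round.

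By Lemma 6, each scan splits into visits to the tables and keys, made by the children of its cluster. By Lemma 5, at most one child contains a strong $j_{i-1}$-cluster. Mark the visits of this child as free. The other visits are limited, by Lemma 6 applied inside a table or key.

The free visits occur in the order table 1, key 1, table 2, key 2, and so on. Cut the scan just before each free visit to a key, obtaining pieces numbered $0,\dots,\rho$. If it has no free visits, put the whole scan in piece $0$. The strategy $T_\tau$ performs piece $0$ of every scan, then piece $1$ of every scan, and so on. Free visits to table $r$ lie in pieces numbered $r-1$, and free visits to key $r$ lie in pieces numbered $r$. Each table and each key receives at most $xs\le x^2$ visits. So every round is asked a legal sequence, and the history of $T_\tau$ determines whether $Q=\tau$.

*Comparing the two distributions.* For a history $\pi$ of one round, let $\nu_v(\pi)$ be the $\nu_v$-probability that its queries have the recorded answers. When $\nu_0(\pi)>0$, put
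$$L(\pi)=\max\{0,\ 1-\nu_1(\pi)/\nu_0(\pi)\}\in[0,1].$$
For a legal strategy, the expectation of $L$ under $\nu_0$ is its advantage. By Lemma 8, this is at most $\varepsilon=3x^{-2}$.

A history of $T_\tau$, with parts $\pi_1,\dots,\pi_\rho$, has probability $\prod_r\nu_0(\pi_r)$ under $\mu^i_0$. If this is positive, its probability under $\mu^i_1$ is
$$\Big(\prod_r\nu_0(\pi_r)\Big)\frac1\rho\sum_r\frac{\nu_1(\pi_r)}{\nu_0(\pi_r)}\ \ge\ \Big(\prod_r\nu_0(\pi_r)\Big)\Big(1-\frac{L_\tau}{\rho}\Big),\qquad\text{where }L_\tau=\sum_rL(\pi_r).$$
From now on, expectations are taken under $\mu^i_0$. Summing over the histories of $T_\tau$ on which $Q=\tau$ gives
$$\mu^i_0(Q=\tau)-\mu^i_1(Q=\tau)\le\mathbb E[\mathbf 1_{Q=\tau}L_\tau]/\rho.$$
The advantage of the original strategy is the sum over $\tau$ of the positive parts of the left-hand side. It is thus at most $\mathbb E[L_Q]/\rho$.

Since $2^L\le1+L$ on $[0,1]$, Lemma 7 applied to the rounds yields $\mathbb E[2^{L_\tau}]\le(1+\varepsilon)^\rho$ for each fixed $\tau$. Hence
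$$2^{\mathbb E[L_Q]}\le\mathbb E[2^{L_Q}]\le\sum_\tau\mathbb E[2^{L_\tau}]\le2^{x^4}(1+\varepsilon)^\rho.$$
The advantage is therefore at most $x^4/\rho+2\varepsilon=7x^{-2}\le1/x$. ∎

We can now put the pieces together.

**Lemma 10.** *Under assumption (1), every pure past $\alpha$ with $\mathsf G\alpha\equiv\Phi$ has size greater than $s$.*

*Proof.* Suppose that $|\alpha|\le s$. Take $\mathcal D$ from Lemma 4, and construct the layout of Section 4.4 for it. By Lemmas 3 and 4, a $\mathcal D$-scan determines the value of every instance of rank $k$.

By Lemma 6, with a single group and $j=j_k$, this scan is computed by one visit per $j_k$-cluster. There are at most $s=x_k$ such clusters, and all of them are weak. We obtain a strategy with at most $x_k$ weak scans and advantage $1$, contradicting $(\mathrm A_k)$. ∎

**Theorem 2.** *There is a constant $c$ such that the following holds for all sufficiently large $m$ and all $1\le k\le(\log m)/10$. Put $\Delta=2^{ck^2}(\log m)^k$. There is an $\mathsf{LTL_{EBR}}$ formula of size at most $\Delta$, with until depth $k$ and until bounds at most $2^m$, such that every equivalent $\mathsf G\alpha$ has size at least $m^k/\Delta$, whatever constants $\alpha$ uses. The set of proposition letters depends on $k$ and $m$.*

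*Proof.* Let $M=2^m$ and
$$h=\Big\lfloor\frac{m}{4\cdot13^k\,k\log m}\Big\rfloor,$$
and let $s$ be the largest power of two strictly below $(h/k)^k$. Then $s<\binom hk$ and $\log s\le k\log m$, so $\Lambda^{2h}\le M$.

The bound on $k$ gives $13^k\le m^{0.38}$. For large $m$ we thus have $h/k\ge m^{0.6}$, and so $s\ge m^{0.6}/2\ge\max\{8,\log\Lambda\}$. This establishes (1).

By (3), $|\Phi|\le2^{O(k^2)}(k\log m)^k$. By Lemma 10, every equivalent $\mathsf G\alpha$ has size greater than
$$s\ge\frac12\Big(\frac{m}{8\cdot13^k\,k^2\log m}\Big)^k.$$
Both claims follow for a large enough $c$. ∎

For fixed $k$, the witness has size $O((\log m)^k)$ and the lower bound is $\Omega((m/\log m)^k)$. So the exponent of $m$ in Theorem 1 cannot be lowered, even at the price of a larger polynomial in $n$. More generally, for $k=o(\log m)$, the two theorems show that the smallest $\mathsf G\alpha$ equivalent to the witness has size $m^{(1\pm o(1))k}$.

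**Corollary 1.** *There is an infinite family of $\mathsf{LTL_{EBR}}$ formulas, over growing sets of letters, such that every $\mathsf G\alpha$ equivalent to a member of length $n$ has size $n^{\Omega(\sqrt{\log n})}$.*

*Proof.* Take $k=\lfloor\sqrt{\log m}\rfloor$ in Theorem 2. Then $\Delta=m^{O(1)}$, and the length $n$ of the witness lies between $m$ and $m^{O(1)}$. The lower bound is $m^{k-O(1)}$. ∎

**Remark 1.** Up to a constant factor, the lower bounds also hold for the canonical form of [4, 5]. That form is a positive Boolean combination of formulas $\mathsf X^d\beta$, $\mathsf X^d\mathsf G\beta$ and $\mathsf X^d(\beta\,\mathsf R\,\gamma)$, with $\beta,\gamma$ pure past. The formulas in the proof of Theorem 1 turn it into a $\mathsf G\alpha$ of linear size, even if $\mathsf X^d$ counts as one node.

## 5 Conclusions

We measured the cost of the equivalence between $\mathsf{LTL_{EBR}{+}P}$ and $\mathsf G\alpha$. For fixed until depth $k$ and time bounds up to $M$, the worst-case size of the syntax tree grows by a factor $(\log M)^{k\pm o(1)}$, apart from a polynomial in the original size. This improves exponentially on the dependence on $M$ of the standard pastification. When the depth is unrestricted and constants are written in binary, no translation into syntax trees of polynomial size exists. Thus the Bounded Future Layer, although redundant for expressiveness, cannot be dropped without a loss of succinctness.

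We have not determined the worst case as a function of the length $n$ alone. It lies between $n^{\Omega(\sqrt{\log n})}$, by Corollary 1, and $2^{O(n\log n)}$, by Theorem 1. Our argument also gives no superpolynomial bound for constants written in unary.
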